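# The Price of Linearity in Tabled Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear tabling keeps a single derivation and may only expand its last goal or backtrack, whereas SLG-resolution may resume any suspended goal. Linear methods pay for this restriction by recomputation. We ask how much recomputation is unavoidable.

We answer the question for the leftmost computation rule and rule bodies of bounded length. We count derivation steps, and the evaluator reads the database only through selected atoms. Let the SLG-forest of a query have $T$ nodes, $V$ subgoals and $A$ table entries. (1) A deterministic linear method, *LAT-resolution*, computes the well-founded answers in $O(T+\sqrt{TVA})$ steps, which is within a factor $O(\sqrt V)$ of the size of the forest. This holds for non-floundering queries with a finite forest and ground answers, under a fixed policy that delays only literals depending on a loop through negation. (2) For one positive Datalog program with five rules, every linear method, even a randomized one, needs $\Omega(\sqrt{TVA})$ steps in the worst case. This holds throughout the range $V\le A\le T\le VA$, where that term dominates. Hence a forest of size $n$ costs $\Theta(n^{3/2})$ linear steps in the worst case, and this remains true for propositional programs. (3) For positive programs and unit-cost unification, a randomized variant runs in expected time $O(T^{3/2}\sqrt{\log T})$, scheduling included.

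## 1 Introduction

Prolog evaluates a query by extending one derivation and retracting it on failure. This needs only a stack, but it may loop, and it may solve the same subgoal many times. Tabling [17] removes both defects by storing subgoals and their answers. SLG-resolution [5] extends tabling to the well-founded semantics [18]. It suspends a goal that has run out of answers and resumes it when a new answer appears, wherever the computation happens to be.

Shen, Yuan and You [14] call a resolution method *linear* if every step either expands the latest goal, by a program clause or a tabled answer, or backtracks. They proposed SLT-resolution, a linear method for the well-founded semantics which cuts loops and recovers the lost answers in further rounds. The time bound they state exceeds that of SLG-resolution by a factor $N^2$, where $N$ counts the non-variant atoms of bounded size. They attribute the difference to linearity.

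Later linear methods save work by reordering clauses, detecting completion and consuming answers semi-naively [1, 10, 13, 15, 19, 20]. They still proceed in rounds, and even the semi-naive method of [19] can take quadratically many steps where SLG-resolution takes linearly many (Example 3.1). We know of no lower bound that applies to all linear methods, and of no subquadratic guarantee relative to SLG-resolution on the same input.

So what does linearity itself cost? We show that it costs a square root. Let $T$, $V$ and $A$ be the numbers of nodes, subgoals and table entries of the SLG-forest, and let $\Pi$ bound the length of rule bodies. We use the leftmost rule, and evaluators learn a fact only by selecting an atom that matches it. Our results are as follows.

- LAT-resolution ("look-ahead tabling") is linear and makes at most $(\Pi+1)(3T+9\sqrt{TVA})$ derivation steps, without knowing $T$, $V$ or $A$. It is sound and complete for the well-founded semantics, and it never applies a rule to a subgoal that has an ancestor variant. We assume a finite forest, ground answers, no floundering, and the delay policy of Definition 2.3.

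- For bounded $\Pi$ this bound is optimal up to a constant factor whenever $T\le VA$. When $T\ge VA$ it is $O(T)$. The lower bound uses no negation, and it allows randomization, bounded error, and unlimited memory and side computation.

- The scheduler of LAT-resolution takes polynomial time, which the step count ignores. For positive programs we give a randomized scheduler whose whole running time meets the lower bound, on the hard inputs, up to a logarithmic factor.

### 1.1 Notation and Terminology

We use the standard terminology of [12]. An *input* consists of a finite set $P$ of rules, a finite database $D$ of ground facts, and a query atom $q$. Predicates are *intensional* or *extensional*. The query, the heads of rules and all negated atoms are intensional, and the facts in $D$ are extensional. A rule may have an empty body, and no body has more than $\Pi\ge1$ literals. A *subgoal* is an intensional atom up to variable renaming. The leftmost literal of a goal is always the selected one.

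Let $Q$ be a ground program and $I$ a partial interpretation. A set $U$ of atoms is *unfounded* w.r.t. $I$ if every clause with head in $U$ has a body literal false in $I$ or a positive body atom in $U$. The well-founded model $WF(Q)$ is the least $I$ closed under two rules: the head of a clause with a true body is true, and the atoms of an unfounded set are false [18]. For a non-ground program we take its ground instantiation. We need three standard facts.

**(W1)** *The atoms not false in $WF(Q)$ can be ranked so that each heads a clause whose body is not false and whose positive body atoms have smaller rank.* Indeed, if ranks are assigned inductively, the non-false atoms left without a rank form an unfounded set.

**(W2)** *If $Q'$ results from $Q$ by deleting clauses whose bodies are false in $WF(Q)$, then $WF(Q')=WF(Q)$.* The model $WF(Q)$ is closed under both rules for $Q'$, which gives one inclusion. For the other, the inductive construction of $WF(Q)$ derives true atoms only by retained clauses, and sets unfounded for $Q$ are unfounded for $Q'$.

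**(W3)** *If all clauses with heads in a set $\mathcal H$ have their body atoms in $\mathcal H$, then on $\mathcal H$ the model $WF(Q)$ agrees with the well-founded model of those clauses.* This is the relevance property [7].

## 2 Linear Evaluators and SLG-Forests

In this section we define the two quantities to be compared: the cost of a linear evaluation and the size of an SLG-forest.

### 2.1 Linear Evaluators

The following definition makes the notion of linearity in [14] into a cost model.

**Definition 2.1.** A *linear evaluator* is an algorithm, possibly randomized, that is given $P$ and $q$ and maintains a derivation $G_0\Rightarrow\dots\Rightarrow G_i$ with $G_0={\leftarrow q}$. It has two kinds of *moves*.

1. *Backtracking* deletes $G_i$, where $i>0$.
2. *Expansion* appends a goal to $G_i={\leftarrow L_1,\dots,L_n}$. If $L_1$ is an atom, the new goal is the resolvent on $L_1$ with a rule, a seen fact or a tabled answer. If $L_1=\neg B$, the new goal is either $\leftarrow B$ or $\leftarrow L_2,\dots,L_n$.

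When the selected literal of $G_i$ is extensional, the evaluator is told which facts of $D$ unify with it. These facts are then *seen*. It has no other access to $D$. A *tabled answer* may be any ground atom that follows from the seen facts and the rules with their negative literals erased. Memory and other computation are unrestricted. The *cost* of a run is its number of expansions.

The two expansions of $\neg B$ correspond to entering a child SLT-tree and to passing the literal. The evaluator must remember for itself which results are conditional, as SLT-resolution does with its marker $u^*$. On programs with ground answers, the methods of [1, 10, 13, 14, 15, 19, 20] with the leftmost rule are linear evaluators. In each of them, starting a new round amounts to backtracking and expanding again.

### 2.2 SLG-Forests

We use the forest form of SLG-resolution [16], with delay lists left implicit. For positive programs it is the usual forest of variant tabling.

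**Definition 2.2.** An *SLG-forest* has one tree for each subgoal met so far. Initially it consists of a root for $q$. Every non-root node is labeled by a clause $H\leftarrow L_1,\dots,L_n$. A *task* adds one child to a node, and is executed at most once. There are four kinds.

1. The root of a subgoal $x$ and a rule whose head unifies with $x$ give the rule instantiated by the mgu.
2. A node with $L_1$ extensional and a fact that unifies with $L_1$ give their resolvent.
3. A node with $L_1$ an intensional atom and an answer of the subgoal $L_1$ give their resolvent.
4. A released node with $L_1$ negative gives $H\leftarrow L_2,\dots,L_n$.

A task in the tree of $x$ is said to be *at* $x$. It is *pending* if it is available but not yet executed. A node with $n=0$ in the tree of $x$ is a *success leaf*, and its head is an *answer* of $x$.

Suppose a new node in the tree of $x$ selects $B$ or $\neg B$, with $B$ intensional. Then a root for $B$ is created unless one exists, and the *call graph* receives a positive or negative edge $x\to B$, respectively. A node that selects $\neg B$ is at first *waiting*. Later it is *released* or *failed*.

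SLG-resolution leaves open when to delay a negative literal. We fix the following policy.

**Definition 2.3.** An edge is *recursive* if the predicates at its ends lie in the same strongly connected component of the predicate dependency graph of $P$. A subgoal is *tainted* if a path of recursive edges, possibly empty, leads from it to a cycle with a negative edge. A node of $x$ that selects $\neg B$ is *delayable* if $x\to B$ is recursive and $B$ is tainted.

A subgoal $x$ is *complete* if no subgoal reachable from it, itself included, has a pending task or a waiting node. Its *residual program* $Res(x)$ consists of the rule instances proved at the success leaves of those subgoals, with their full bodies, and the facts used in them.

A *step of the forest* executes one task and then applies the following operations as long as possible.

- Release a waiting node that is delayable.
- If a waiting node selecting $\neg B$ is not delayable and $B$ is complete, fail the node if $B$ is true in $WF(Res(B))$, and release it otherwise.

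If the call graph has no cycle through negation, as for stratified programs, nothing is ever delayed. Note also that the trees and edges reachable from a complete subgoal never change again.

We call an input *admissible* if some sequence of steps ends with no pending task, and all its answers and selected negative literals are ground. For example, a function-free input is admissible if each head variable occurs in a positive body literal and each variable of a negative literal occurs in a positive literal to its left. From now on all inputs are admissible.

The next lemma is the usual correctness property of SLG-resolution [5]. We prove it for the present formulation.

**Lemma 2.1.** *If $x$ is complete, every ground instance of $x$ has the same truth value in $WF(Res(x))$ and in $WF(P\cup D)$. A node selecting $\neg B$ fails only if $B$ is true in $WF(P\cup D)$.*

**Proof:** We use induction over the run. The second claim follows from the first, so it suffices to prove the first, assuming the second for all nodes failed so far. Truth values refer to $WF(P\cup D)$. Let $S$ be the set of subgoals reachable from $x$.

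Let $K$ be a ground rule instance whose body is not false and whose head is an instance of some $y\in S$. We claim that $K$ is proved at a success leaf of $y$. Use induction on the largest rank, under (W1), of a positive body atom of $K$, and follow $K$ down the tree of $y$ from left to right.

- An extensional atom of $K$ is a fact.
- An intensional atom of $K$ is an instance of the selected subgoal, which is in $S$. By (W1) and the induction hypothesis it is an answer of that subgoal.
- For a literal $\neg B$ of $K$, the atom $B$ is not true, so the node has not failed. It is not waiting either, so it is released.

No task is pending in $S$, so in each case the required child exists. This proves the claim.

Let $\mathcal H$ consist of the ground instances of subgoals in $S$ and the facts in $Res(x)$. By the claim, $Res(x)$ results from the ground clauses with heads in $\mathcal H$ by deleting only clauses with false bodies. Its body atoms lie in $\mathcal H$. Now apply (W2) and (W3). $\Box$

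**Lemma 2.2.** *Between steps, a subgoal is incomplete if and only if it reaches a subgoal with a pending task.*

**Proof:** One direction is the definition. Suppose $x$ is incomplete and reaches no pending task. Then it reaches a waiting node, selecting $\neg B$ say. Neither operation of Definition 2.3 applies, so $B$ is incomplete, and $B$ in turn reaches a waiting node. Since the graph is finite, the edge of some waiting node lies on a cycle. That edge is recursive and its target is tainted. So the node is delayable, a contradiction. $\Box$

**Lemma 2.3.** *Every order of executing tasks terminates with the same forest.*

**Proof:** Let $F$ be the result of a terminating run. By Lemma 2.2 it has no waiting node. We show by induction that every node created by another run belongs to $F$. This is clear for tasks of kinds 1–3. For kind 4 we must show that a node released in the other run has not failed in $F$.

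Let the node select $\neg B$. If it was released because $B$ was complete and not true, apply Lemma 2.1. If it was released as delayable, it is delayable in $F$, since taint is preserved when edges are added. But a failed node of $F$ is not delayable in $F$: it was not delayable when it failed, and the graph reachable from $B$ has not changed since.

Thus the other run terminates with a subforest of $F$. By symmetry the two forests are equal. $\Box$

**Definition 2.4.** In the final forest, $T$ is the number of nodes, $V$ is the number of subgoals, and $A$ is $V$ plus the total number of answers of all subgoals.

Each subgoal has a root and each answer has a leaf, so $V\le A\le T$. SLG-resolution executes $T-V$ tasks.

## 3 Sweeps and LAT-Resolution

We begin with an example of the waste caused by rounds. It adapts a program attributed to D. S. Warren in [19].

**Example 3.1.** Consider the query $p(X)$ and the rules

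$$
\begin{array}{ll}
p(0). & p(Y)\leftarrow c_1(Y).\\
p(Y)\leftarrow p(X),a(X,Y). & c_k(Y)\leftarrow c_{k+1}(Y).\quad(1\le k<n)\\
p(Y)\leftarrow p(X),b(X,Y). & c_n(Y)\leftarrow p(X),z(X,Y).
\end{array}
$$

Let $D$ consist of $a(2i,2i+1)$ and $b(2i+1,2i+2)$ for $0\le i<n$. Then $T=\Theta(n)$. The lazy strategy of [19] advances by two facts per round. In every round it descends the whole chain $c_1,\dots,c_n$, because the chain belongs to an incomplete loop. Its cost is $\Omega(n^2)$, with or without semi-naive optimization.

Our method executes all nearby work before it moves on. We first explain how a linear evaluator can execute a task at all.

The evaluator records, for each node of the forest, its parent and the rule, fact or answer that produced it. We say that it *stands at* $x$ if the selected literal of its last goal is a variant of $x$. It can then *replay* a branch of the tree of $x$, by using the same rule, facts and answers and passing the same negative literals. Up to renaming, this instantiates $x$ to the head of the last node of the branch, and it yields a goal that begins with the body of that node. So an evaluator standing at $x$ can do either of the following with at most $\Pi+1$ expansions.

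- It can *execute a task at $x$*, by replaying the branch and making one more expansion. If the new node selects an extensional atom, the evaluator is told the matching facts.
- It can *cross an edge $x\to y$*, by replaying the branch to a node that selects $y$ or $\neg y$, and in the latter case expanding to $\leftarrow y$. It then stands at $y$.

In this way the evaluator always knows the current forest and all pending tasks.

**Definition 3.1.** A subgoal has an *event* when it is created, gets a new answer, becomes complete, or becomes tainted. Let $t$, $v$ and $\alpha$ be the current numbers of nodes, subgoals and past events. The current *radius* is
$$r=\left\lfloor\sqrt{v\alpha/t}\right\rfloor .$$

The creation of $q$ is the first event, so $1\le\alpha\le3A$.

**Definition 3.2 (LAT-resolution).** The query is evaluated by the following function. Each iteration of its loop is a *sweep*.

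```
function LAT(P, q)
  while some task is pending do
    unmark all subgoals; Visit(q)
  return the values of the instances of q in WF(Res(q))

procedure Visit(s)                     (the evaluator stands at s)
  while some subgoal x with a pending task can be reached from s
        by a path of at most r edges through unmarked subgoals do
    cross the edges of a shortest such path to x;
    execute a task at x, as one step of the forest;
    backtrack to s
  mark s
  for each edge s -> y do
    if y is unmarked then cross the edge; Visit(y); backtrack to s
```

New subgoals are unmarked, and the radius is recomputed after every step. No task is executed at a marked subgoal, so its outgoing edges stay fixed for the rest of the sweep. Since every subgoal is reachable from $q$, all subgoals are marked when the sweep ends.

## 4 Correctness and Cost of LAT-Resolution

**Theorem 4.1.** *On admissible inputs, LAT-resolution is a terminating linear evaluator that returns the truth values in $WF(P\cup D)$ of all ground instances of $q$. It never applies a rule to a subgoal that has an ancestor variant.*

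**Proof:** A subgoal is marked only when it has no pending task, so each sweep executes at least one task. Termination follows from Lemma 2.3, and correctness from Lemmas 2.2 and 2.1.

Consider the subgoals to which rules have been applied in the current derivation. They are arguments of the active calls of Visit, possibly followed by a shortest path through unmarked subgoals. The arguments are distinct, and all but the last are marked. So no subgoal occurs twice. $\Box$

In particular, no looping clause in the sense of [14] is ever used.

The cost analysis rests on one observation: work travels backward through the call graph by at most one edge per event. We say that a step *touches* a previously existing subgoal if that subgoal has an event or gets a new pending task in the step.

**Lemma 4.2.** *Suppose a step executes a task at $x$ and touches $y$. Then the call graph before the step has a path $y=y_0\to y_1\to\dots\to y_k=x$ of distinct subgoals, with $k\ge0$, such that each of $y_1,\dots,y_k$ has an event in the step.*

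**Proof:** Call an object *old* if it existed before the step. We first show that if an old subgoal $z$ becomes complete or tainted, then there is an old path from $z$ to $x$ on which every subgoal has an event.

Suppose $z$ becomes complete. By Lemma 2.2 it reached a pending task before the step, and it reaches none afterwards. Only the executed task has ceased to be pending, so there is an old path from $z$ to $x$. The subgoals on it were all incomplete and are now all complete.

Suppose $z$ becomes tainted. The step adds at most one edge, which leaves $x$. The path and cycle that witness the taint of $z$ must use this edge, and all their edges are recursive. So $x$ is now tainted, and an old path of recursive edges leads from $z$ to $x$. Every subgoal on this path is now tainted. None was tainted before, since $z$ was not.

Now let $y$ be touched. If $y=x$, take $k=0$. Otherwise $y$ gets no new answer and no new node. If $y$ has an event, use the path just found. If $y$ gets a task of kind 3, then $x$ has a new answer and $y\to x$ is an old edge. If $y$ gets a task of kind 4, then an old waiting node selecting some $\neg B$ is released. So $B$ has become complete or tainted, and we put the edge $y\to B$ in front of the path from $B$. Finally, remove any cycles from the path. $\Box$

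**Lemma 4.3.** *Suppose a sweep starts with $v$ subgoals and $\alpha$ past events, and a task is pending when it ends. Then more than $\sqrt{v\alpha/T}$ events occur in the sweep.*

**Proof:** Every subgoal was marked at a moment when it had no pending task. So some step of the sweep touches a marked subgoal. Call the first such step *critical*. It executes a task at an unmarked subgoal $x$.

Apply Lemma 4.2 to a touched marked subgoal, and let $s$ be the last marked subgoal on the resulting path. We obtain a path $s\to y_1\to\dots\to y_k=x$ in which $y_1,\dots,y_k$ are unmarked and have events in the critical step.

Let $U$ be the set of subgoals marked before $s$, and let $r_s$ be the radius when $s$ was marked. Between steps, let $\delta$ be the least length of a path that avoids $U$ and leads from $s$ to a subgoal with a pending task ($\infty$ if there is none). When $s$ is marked, $\delta>r_s$. Just before the critical step, $\delta\le k$.

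Consider a step between these two moments. Suppose it executes a task at $x'$, has $j$ events, and changes $\delta$ into $\delta'$. We claim that
$$\delta\le\delta'+j. \tag{1}$$

We may assume that $\delta'$ is finite. Take a path of length $\delta'$ as in the definition, ending at $y$.

- If the path meets $x'$, its initial part up to $x'$ existed before the step. Since $x'$ had a pending task, $\delta\le\delta'$.
- If it does not meet $x'$, the whole path existed before the step. If $y$ had a pending task then, again $\delta\le\delta'$.
- Otherwise $y$ is touched. Lemma 4.2 extends the path to $x'$ through at most $j$ subgoals, each of which has an event. The step precedes the critical one, so these subgoals are unmarked and hence outside $U$. Thus $\delta\le\delta'+j$.

This proves (1). Applying it to all these steps shows that $r_s$ is less than $k$ plus the number of their events. The critical step has at least $k$ events, so the sweep has at least $r_s+1$. The counters never decrease and $t\le T$, so $r_s+1>\sqrt{v\alpha/T}$. $\Box$

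We shall twice use the following inequality. If $1\le\alpha\le\alpha'$ and $0\le z\le Z$, then
$$z\le Z\,\frac{\alpha'-\alpha}{\sqrt\alpha}\quad\text{implies}\quad z\le3Z\left(\sqrt{\alpha'}-\sqrt\alpha\right). \tag{2}$$
For $\alpha'\le4\alpha$ this holds because $\sqrt{\alpha'}+\sqrt\alpha\le3\sqrt\alpha$. Otherwise it holds because $\sqrt{\alpha'}-\sqrt\alpha\ge1$.

**Theorem 4.4.** *On every admissible input, the cost of LAT-resolution is at most*
$$(\Pi+1)\left(3T+9\sqrt{TVA}\right).$$
*In particular it is $O(\Pi T\sqrt V)$, and it is $O(\Pi T)$ when $T\ge VA$.*

**Proof:** Reaching and executing a task takes at most $(\Pi+1)(r+1)$ expansions. Different tasks are executed at different values of $t$, and $r\le\sqrt{3VA/t}$. Since $\sum_{t\le T}t^{-1/2}\le2\sqrt T$, all tasks together cost at most
$$(\Pi+1)\left(T+2\sqrt{3TVA}\right). \tag{3}$$

Suppose there are $K$ sweeps. Let $v_k$ and $\alpha_k$ be the counters at the start of sweep $k$, and put $v_{K+1}=V$. The for-loops of sweep $k$ cross fewer than $v_{k+1}$ edges. For $k<K$, Lemma 4.3 gives
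$$v_k\le\sqrt V\sqrt{v_k}\le\sqrt{TV}\;\frac{\alpha_{k+1}-\alpha_k}{\sqrt{\alpha_k}} .$$
Also $v_k\le\sqrt{TV}$. Apply (2) with $Z=\sqrt{TV}$. The resulting sum telescopes, so $\sum_{k<K}v_k\le3\sqrt{3TVA}$. Hence the for-loops cost at most
$$(\Pi+1)\left(2V+3\sqrt{3TVA}\right). \tag{4}$$
Add (3) and (4), and use $V\le T$ and $5\sqrt3<9$. The last sentence of the theorem follows, using $A\le T$. $\Box$

## 5 Optimality of LAT-Resolution

In this section we show that no linear evaluator does better. The following program $P_*$ expresses reachability in a graph with labeled edges. An edge with a given label can be tried only at the bottom of a chain of calls belonging to that label.

$$
\begin{array}{l}
q\leftarrow p(X),\,final(X).\\
p(0).\\
p(Y)\leftarrow top(U),\,c(U,Y).\\
c(U,Y)\leftarrow next(U,W),\,c(W,Y),\,back(U).\\
c(U,Y)\leftarrow bottom(U),\,p(X),\,edge(U,X,Y).
\end{array}
$$

Fix positive integers $\ell$, $d$ and $R$. For a word $w\in\{1,\dots,d\}^R$ and a bit $b$, the database $D(w,b)$ consists of

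- $top(u_{i,0})$ and $bottom(u_{i,\ell})$, for $1\le i\le d$;
- $next(u_{i,k},u_{i,k+1})$ and $back(u_{i,k})$, for $1\le i\le d$ and $0\le k<\ell$;
- $edge(u_{w_j,\ell},\,j-1,\,j)$, for $1\le j\le R$;
- $final(R)$, if $b=1$.

The query $q$ is true exactly when $b=1$. SLG-resolution passes each new answer of $p(X)$ directly to the $d$ waiting calls. A linear evaluator has to travel along a chain to reach each of them.

**Lemma 5.1.** *If $\ell\le d\le R$, the input $(P_*,D(w,b),q)$ has $V=\Theta(d\ell)$, $A=\Theta(R\ell)$ and $T=\Theta(Rd)$.*

**Proof:** The subgoals are $q$, $p(X)$ and the $d(\ell+1)$ atoms $c(u_{i,k},Y)$. Let the letter $i$ occur $R_i$ times in $w$. Then $p(X)$ has $R+1$ answers and $c(u_{i,k},Y)$ has $R_i$ answers. The trees of $q$, of $p(X)$ and of each $c(u_{i,\ell},Y)$ have $\Theta(R)$ nodes. For $k<\ell$, the tree of $c(u_{i,k},Y)$ has $\Theta(1+R_i)$ nodes. Now sum, using $\sum_iR_i=R$. $\Box$

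A *probe* $(i,j)$ is a moment at which the last goal selects $edge(u_{i,\ell},j-1,Y)$. For $j\le R$ it is a *hit for $j$* if $i=w_j$, and a *miss* otherwise.

**Lemma 5.2.** *Every run of a linear evaluator on $(P_*,D(w,b),q)$ has the following properties.*

1. *Let $1\le j\le R$. If $j>1$, no probe $(i,j)$ precedes the first hit for $j-1$. Before the first hit for $j$, every reply of the database is either a miss of a probe $(i,j)$ or is determined by $w_1,\dots,w_{j-1}$.*
2. *Between probes $(i,j)$ and $(i',j')$ with $i\ne i'$ the evaluator makes at least $\ell$ moves.*

**Proof:** 1. Facts and tabled answers are ground, and every head variable of $P_*$ occurs in the body. So an atom that has been completely resolved away is ground and follows from $P_*$ and the seen facts. By inspection of the rules, $p$ and $c$ are always selected with a variable as last argument.

Consequently every selection of an $edge$-atom is a probe. Moreover, $edge(u,x,Y)$ or $final(x)$ is selected only when $x$ is a constant such that $p(x)$ follows from the seen facts. For $x\ge1$ this requires a hit for each of $1,\dots,x$. The other extensional predicates do not depend on $w$ or $b$. This proves the first part.

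2. Let $\sigma$ be the list of $back$-atoms of the last goal, from left to right. These atoms are ground. A move adds or removes at most one element of $\sigma$, at its left end. Put
$$\beta_{i,k}=back(u_{i,k-1}),\dots,back(u_{i,0}),$$
and call each $\beta_{i,\ell}$ a *block*.

When an atom is selected, it is followed by the rest of the rule body that introduced it, and then by whatever followed its parent. Induction on the number of ancestors therefore gives two statements. When $p$ is selected, $\sigma$ is a concatenation of blocks. When $c(u_{i,k},Y)$ is selected, $\sigma$ is $\beta_{i,k}$ followed by a concatenation of blocks. Here we use that the last rule gets past $bottom(U)$ only if $k=\ell$.

So at a probe $(i,j)$ the list $\sigma$ is a concatenation of blocks beginning with $\beta_{i,\ell}$. All blocks have length $\ell$, and different blocks have no common element. Hence the lists at the two probes differ, and their longest common suffix consists of whole blocks. One of them has at least $\ell$ elements outside that suffix, and each of these must be added or removed. $\Box$

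**Lemma 5.3.** *Let $d\ge48$. A linear evaluator that decides $q$ on every $D(w,b)$ with error probability at most $1/3$ has expected cost at least $Rd\ell/1152$ on one of these databases.*

**Proof:** Choose $w$ and $b$ uniformly and independently. Of the distribution of $w$ we use only that, given $w_1,\dots,w_{j-1}$, no value of $w_j$ has probability above $2/d$.

*Phase $j$* runs from the first hit for $j-1$ (from the start, if $j=1$) to the first hit for $j$. Call it *short* if it ends and its probes $(i,j)$ use at most $d/24$ different letters $i$.

Fix the evaluator's coins and $w_1,\dots,w_{j-1}$. By Lemma 5.2(1), the evaluator tries letters in phase $j$ in a fixed order until it hits. The phase is short only if $w_j$ is among the first $\lfloor d/24\rfloor$ different letters in this order, which has probability at most $1/12$. By Markov's inequality, the probability that at least $R/2$ phases are short is at most $1/6$.

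Let $\pi$ be the probability that phase $R$ ends. Until it ends, the run is independent of $b$. So the error probability is at least $(1-\pi)/2$, and $\pi\ge1/3$.

Thus, with probability at least $1/6$, all phases end and more than $R/2$ of them are not short. In each of these the probed letter changes at least $d/24-1\ge d/48$ times. By Lemma 5.2(2) the run then has at least $Rd\ell/96$ moves. At least half of all moves are expansions. So the expected cost is at least $Rd\ell/1152$, and some database attains this average. $\Box$

**Theorem 5.4.** *Let $1\le V_0\le A_0\le T_0\le V_0A_0$. There is a set of databases for $(P_*,q)$, all with $V=\Theta(V_0)$, $A=\Theta(A_0)$ and $T=\Theta(T_0)$, with the following property. Every linear evaluator that decides $q$ on this set with error probability at most $1/3$ has expected cost $\Omega(T+\sqrt{TVA})$ on some member. All implied constants are absolute.*

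**Proof:** Take
$$\ell=\left\lceil\sqrt{V_0A_0/T_0}\right\rceil,\qquad d=48\left\lceil\sqrt{V_0T_0/A_0}\right\rceil,\qquad R=48\left\lceil\sqrt{A_0T_0/V_0}\right\rceil .$$
The three square roots are at least $1$ and are in nondecreasing order, so $\ell\le d\le R$. Lemma 5.1 gives the stated parameters. Lemma 5.3 gives cost $\Omega(Rd\ell)=\Omega(\sqrt{T_0V_0A_0})$. Finally, $T_0\le\sqrt{T_0V_0A_0}$. $\Box$

For $V_0=A_0=T_0=n$, both the databases and the forests have size $\Theta(n)$, and every linear evaluator needs $\Omega(n^{3/2})$ steps on one of them. The same gap occurs without variables.

**Corollary 5.5.** *Fix $\Pi\ge3$. The optimal worst-case cost of a linear evaluator on admissible inputs with $T\le n$ is $\Theta(n^{3/2})$. The same holds for propositional programs of size at most $n$.*

**Proof:** The first claim follows from Theorems 4.4 and 5.4. In a propositional program each rule contributes at most one branch to the forest, so $T=O(n)$ and Theorem 4.4 gives the upper bound.

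For the lower bound, let $d\ge48$ be even, $\ell=d$ and $R=d/2$. For $1\le i\le d$, $1\le j\le R$ and $0\le k<\ell$, take the rules

$$
\begin{array}{ll}
q\leftarrow p_R,\,final. & c_{i,k}\leftarrow c_{i,k+1},\,back_{i,k}.\\
p_0. & c_{i,\ell}\leftarrow p_{j-1},\,edge_{i,j}.\\
p_j\leftarrow c_{i,0},\,same_{i,j}.
\end{array}
$$

They have size $\Theta(d^2)$. Let $w$ be a uniformly random word of $R$ *distinct* letters. Given the earlier letters, no value of $w_j$ has probability above $2/d$. The database contains all $back$-atoms, all $edge_{w_j,j}$ and $same_{w_j,j}$, and $final$ if $b=1$. A probe $(i,j)$ is now a selection of $edge_{i,j}$.

The atom $same_{i,j}$ is selected only after $c_{i,0}$ has been proved, hence only after a hit $(i,j')$ for some $j'$. The letters of $w$ are distinct, so the reply is positive exactly when $j=j'$. It therefore reveals nothing new, and for $j\ge1$ the atom $p_j$ follows from the seen facts only after a hit for $j$. This gives Lemma 5.2(1). The proofs of Lemma 5.2(2) and Lemma 5.3 apply unchanged, so the cost is $\Omega(d^3)$. $\Box$

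**Remark 5.1.** The lower bound depends on both restrictions of Definition 2.1. An evaluator that could read $D$ directly could answer the query by side computation. An evaluator that could discard its derivation and start again from any tabled subgoal could execute each task by one replay, at total cost at most $(\Pi+1)T$. That evaluator would still use a single stack. The square root is therefore the cost of having to reach every subgoal through its callers.

## 6 Optimization of the Scheduler

LAT-resolution searches the call graph before every task. The searches take polynomial time, but they may take longer than the derivation steps. In this section we remove this overhead for positive programs. We replace the overlapping neighborhoods by disjoint regions of random radius, as in low-diameter graph decompositions [2, 3, 11].

As in [14], a unification takes constant time and a table access takes logarithmic time, here $O(\log T)$. Retrieving the matching rules or facts counts as one table access plus constant time per item. A biased coin can be tossed in constant time.

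In this section only new subgoals and new answers count as events. So $\alpha\le A$, and a task causes at most one event. Let $m$ be the current number of vertices and edges of the call graph, and let $E$ be its final value. Then $m\le t$ and $E\le T$.

**Definition 6.1 (Randomized LAT-resolution).** At the start of a sweep, use the current counters to fix
$$\lambda=\left\lceil\sqrt{\frac{m\alpha}{t\ln(8t)}}\right\rceil,\qquad h=\lceil4\lambda\ln(8t)\rceil .$$
*Abandon* the sweep, by backtracking to $G_0$, as soon as the forest has at least twice as many nodes as at the start of the sweep. In Visit$(s)$, replace the while-loop by the following procedure, which is skipped if $s$ already belongs to a region of this sweep.

1. Start a new *region* with the single member $s$, of level $0$. Set $k=0$.
2. Repeat the following operations as long as possible.
   - Execute a pending task at a member. Reach the member from $s$ along parent links, and backtrack afterwards.
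   - Scan an edge $x\to y$, not yet scanned in this sweep, where $x$ is a member of level less than $k$. If $y$ is in no region of this sweep, add it with parent $x$ and level one more than that of $x$.
3. Stop if $k=h$ or no member has level $k$. Otherwise toss a coin, and stop with probability $1/(4\lambda)$. If the procedure has not stopped, increase $k$ by one and go to 2.

The *rim* of a region is the set of its members of level $k$ when it stops.

Levels are never revised, even when new edges create shortcuts. A member outside the rim has all its successors in the same region or in earlier ones. A sweep that is not abandoned puts every subgoal into a region. Theorem 4.1 remains valid, since the arguments of the enclosing calls of Visit belong to earlier regions.

**Lemma 6.1.** *Suppose $\rho$ events are still to come when a sweep starts. Given the history, with probability at least $1/2$ the sweep is abandoned or contains at least $\min(\lambda,\rho)$ events.*

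**Proof:** Fix any order in which the current forest could be finished, independently of the coins of this sweep. Let $\Gamma$ be its shortest initial segment that causes $\min(\lambda,\rho)$ events. Let $X$ be the set of subgoals at which the event-causing tasks of $\Gamma$ are executed. Then $|X|\le\lambda$.

A subgoal has the current level $k$ of the growing region at no more than one coin toss, and this is known before the toss. So the probability that a toss leaves some member of $X$ on a rim is at most $\lambda/(4\lambda)=1/4$. A region reaches $k=h$ with probability at most $(1-1/(4\lambda))^h\le1/(8t)$, where $t$ is the initial number of nodes. Fewer than $2t$ regions are started. Hence, with probability at least $1/2$, no member of $X$ is on a rim.

Assume this, and assume that the sweep is not abandoned. We show by induction along $\Gamma$ that every task of $\Gamma$ at a subgoal $x\in X$ is executed in the sweep.

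The subgoal $x$ existed at the start, or is created by an earlier event-causing task of $\Gamma$. By induction it exists in the sweep, so it belongs to a region. Tasks at $x$ are executed only while this region grows. The node to which our task applies existed at the start, or is the root, or is created by an earlier task of $\Gamma$ at $x$. So the node exists when the region stops.

If the task uses a rule or a fact, it is available at that moment. Suppose it uses an answer of $y$. Then the edge $x\to y$ exists, and $x$ is not on the rim, so $y$ is in the same region or an earlier one. The answer existed at the start, or is produced by an earlier event-causing task of $\Gamma$ at $y$. In the latter case $y\in X$, and by induction that task was executed while the region of $y$ grew. So our task is again available when the region of $x$ stops. No task at a member is pending at that moment, so it has been executed.

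Thus all events caused by $\Gamma$ occur in the sweep. $\Box$

**Theorem 6.2.** *On positive admissible inputs with $T\ge2$, randomized LAT-resolution always returns the correct answers. Under the conventions above, its expected running time is*
$$O\!\left(\Pi\left(T\log T+\sqrt{TEA\log T}\right)\right),$$
*and hence $O(\Pi\,T^{3/2}\sqrt{\log T})$.*

**Proof:** Correctness was noted above. Keep a list of pending tasks for each subgoal, a list of the nodes that select each subgoal, and a list of the members of the current region that have pending tasks. Maintaining these lists and the tables takes time $O(T\log T)$ in total.

Reaching and executing a task takes time $O(\Pi h)$. Suppose the forest has $t'$ nodes at that moment. The sweep started with more than $t'/2$ nodes, so
$$h=O\!\left(\log T+\sqrt{EA\log T/t'}\right).$$
Summing over $t'\le T$ bounds the time for all tasks as required.

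Let $m_k$, $t_k$ and $\alpha_k$ be the counters at the start of sweep $k$, or their final values if the run has ended. A sweep scans each edge at most once, and a region tosses at most one coin per member. So the remaining work of sweep $k$ takes time $O(\Pi m_{k+1})$. Summed over all sweeps, this is $O(\Pi(E+\sum_km_k))$.

Call a sweep *good* if it falls under one of the following cases.

1. It is abandoned. The number of nodes doubles in every such sweep and $m_k\le t_k$, so these sweeps contribute at most $T$ to $\sum_km_k$.
2. It contains at least $\lambda$ events. Put $Z=\sqrt{TE\ln(8T)}$. Then $m_k\le Z$ and $m_k\le Z(\alpha_{k+1}-\alpha_k)/\sqrt{\alpha_k}$. By (2), these sweeps contribute at most $3Z\sqrt A$.
3. It is not abandoned, and no event remains when it ends. A sweep that has no events and is not abandoned leaves no pending task. So there are at most two sweeps of this kind, and they contribute at most $2E$.

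By Lemma 6.1, each sweep is good with probability at least $1/2$ given the history, and the history determines $m_k$. Hence the expectation of $\sum_km_k$ is at most $2(T+3Z\sqrt A+2E)$. The theorem follows, since $E,A\le T$. $\Box$

The inputs of Theorem 5.4 have $E=\Theta(V)$. On them the whole running time is therefore within a logarithmic factor of the lower bound on derivation steps.

## 7 Related Work

The notion of linearity, and the suggestion that it has a price, come from Shen, Yuan and You [14]. They compare worst-case bounds of two particular procedures, expressed in the number of possible atoms. We compare the best linear evaluator with SLG-resolution on the same input.

The closest algorithmic work is that of Zhou, Sato and Shen [19]. Their method evaluates a subgoal once per round and avoids old joins, and our sweeps share both features. They observe that semi-naive optimization lowers the work in a round without lowering the number of rounds. Other methods let a descendant take over the remaining clauses of its ancestor [15, 20], retry only looping alternatives [10], add completion criteria [13], or combine such techniques [1]. The new element in LAT-resolution is the bounded look-ahead, with the guarantee of progress in Lemma 4.3. Theorem 5.4 applies to all of these methods.

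The forest and its correctness are due to [5, 16, 17]. The idea that a process is safe for as long as no influence can reach it is familiar from conservative distributed simulation [4]. Regions of geometrically distributed radius come from [2, 11], and they are used for directed graphs in [3]. In our setting the graph grows while the regions are formed.

A linear evaluator also resembles the tethered robot of [8]. That robot has to see each edge, whereas an evaluator must return whenever an answer creates new work. Frisk et al. [9] prove tight bounds for iterative evaluation of Datalog over semirings. They count iterations and semiring operations, and they do not charge for moving between equations.

Our comparison has several limits. The size $T$ does not include the time a particular SLG engine spends switching environments (see [6]). With recursion through negation, another delay policy may give a smaller forest than ours. LAT-resolution freezes no stack, but it stores a record for every node of the forest, so we claim no saving in space. We have not treated cuts, and we report no experiments.

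## 8 Conclusion

For the leftmost rule, bounded rule bodies and admissible inputs, linearity increases the number of derivation steps by a factor of at most $O(1+\sqrt{VA/T})$. Whenever $T\le VA$, this factor is unavoidable for evaluators that read the database only through selected atoms. The lower bound already holds for one positive Datalog program. The upper bound covers the well-founded semantics and respects the ban on looping clauses, so that ban costs only a constant factor in the worst case.

Two questions remain open. The first is whether a deterministic scheduler can attain the bound of Theorem 4.4 in total running time on positive programs. The second is whether an evaluator that may select literals in any order can do asymptotically better.
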